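# Change-point detection in integer-valued time series with unknown dynamics: the exact detection exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the conditional mean of a count series, as a function of its infinite past, stays the same over time. Under the null hypothesis this function is unknown and Lipschitz with given lag weights $L\rho^k$. The conditional distribution is arbitrary and may vary with time, subject to a second moment bound. The alternatives are contracting compound Poisson autoregressions, such as Poisson INGARCH models, with a change that has constant sign on a fixed ball of pasts. For $L$ large enough, we prove that the smallest detectable change has size $n^{-\kappa+o(1)}$, where
$$\kappa=\inf_{q>1}\frac{q}{2+(q-1)H_q/\log(1/\rho)}$$
and $H_q$ is the Rényi entropy rate of the first regime. The rate is $n^{-1/2}$ when the Shannon entropy rate is below $2\log(1/\rho)$, and polynomially slower when it is above. One statistic, which uses only $\rho$ and $L$, attains this boundary in both retrospective and sequential detection.

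## 1 Introduction

Let $Y=\{Y_t,\,t\in\mathbb Z\}$ take values in $\mathbb N_0$. Write $X_t=(Y_{t-1},Y_{t-2},\dots)$ for its past and $\mathcal F_{t-1}=\sigma(X_t)$. Fix $\rho\in(0,1)$ and $L>0$, and put
$$\|x\|=\sum_{k\ge1}\rho^k|x_k|,\qquad \mathcal X=\{x\in\mathbb N_0^{\mathbb N}:\|x\|<\infty\}.$$

**Class $\mathcal{OD}(\rho,L)$.** The process $Y$ is in this class if $\mathbb E\|X_1\|\le L$ and there is a function $f$ on $\mathcal X$, with $|f(x)-f(x')|\le L\|x-x'\|$, such that for all $t\ge1$
$$\mathbb E(Y_t|\mathcal F_{t-1})=f(X_t),\qquad \mathbb E(Y_t^2|\mathcal F_{t-1})\le L(1+\|X_t\|)^2.\tag{1.1}$$

We ask how large a change in $f$ must be to be detected by a procedure that is valid on the whole class. A test for a change in distribution does not answer this question, because the law of $Y$ can change while $f$ stays the same.

Change-point tests for counts were first developed in fully specified models; see Franke et al. (2012) and Doukhan and Kengne (2015). Diop and Kengne (2020) removed the assumption on the conditional distribution by using the Poisson quasi-likelihood of Ahmad and Francq (2016). They still need $f$ to be known up to a finite-dimensional parameter, and the process to be stationary and ergodic. We remove these two assumptions from the null hypothesis and determine what this costs.

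Nonparametric tests for a change in a regression function are due to Su and Xiao (2008), Vogt (2015) and Mohr and Neumeyer (2019), among others. They concern finitely many covariates under weak dependence. Without regularity assumptions, conditional independence and conditional two-sample tests have no power (Shah and Peters, 2020; Lee et al., 2024). Positive results include Neykov et al. (2021) and, for time series, Shi and Shah (2026). For independent data with a Lipschitz regression in dimension $d>2$, the rate $n^{-2/(2+d)}$ appears in Robins et al. (2009). The rate $n^{-1/d}$ appears in the theory of matching (Abadie and Imbens, 2006; Armstrong and Kolesár, 2021). Here the covariate is infinite-dimensional and is generated by the responses. The terms $q=2$ and $q=\infty$ of our exponent have the form of these two rates.

The results are as follows. The statements on power concern the compound Poisson alternatives of Section 2, and the lower bound requires $L$ to be large enough.

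1. We construct a retrospective test whose level is controlled in finite samples, uniformly over $\mathcal{OD}(\rho,L)$. It detects changes of size $n^{-\kappa+\varepsilon}$. When the entropy rate is below $2\log(1/\rho)$, it detects every size $\Delta_n$ with $\sqrt n\Delta_n\to\infty$.
2. No valid test detects changes of size $n^{-\kappa-\varepsilon}$. On average over the date of the change, this remains true when validity is required only for stationary ergodic processes. With polynomial lag weights and unknown $f$, no polynomially small change is detectable.
3. The same statistic gives an open-end monitoring procedure. On horizons proportional to the historical sample, it attains the same optimal exponent.

The main step is the lower bound. We perturb the conditional distribution slightly, without changing its mean, so that the series moves towards pasts at which an unknown $f$ happens to be large, or small. This imitates a change exactly, except at the few pasts that recur often.

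Section 2 gives the assumptions and defines the exponent. Sections 3 and 4 treat retrospective and sequential detection. Section 5 gives examples, Section 6 concludes, and Section 7 contains the proofs.

## 2 Assumptions and the detection exponent

A *word* $w$ is a finite sequence in $\mathbb N_0$, written in chronological order, and $|w|$ is its length. We write $xw$ for the past obtained when $w$ is observed after the past $x$. The zero past is $\mathbf 0$, and $0^j$ is the word made of $j$ zeros. For a depth $K$, the *context* at time $t$ is $W_t=(Y_{t-K},\dots,Y_{t-1})$. Set $R=2\log(1/\rho)$.

Let $N_t(\cdot)$, $t\in\mathbb Z$, be independent copies of a compound Poisson process with $\mathbb EN_t(\lambda)=\lambda$. Its jump distribution is carried by $\mathbb N$, gives positive mass to $1$, and has an exponential moment. Let $G_\lambda$ be the law of $N_t(\lambda)$. This covers the Poisson law and the negative binomial law with variance proportional to the mean; see Gonçalves et al. (2015). The alternatives are
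$$Y_t=N_t(f_1(X_t))\ \text{ for }t\le t^*,\qquad Y_t=N_t(f_2(X_t))\ \text{ for }t>t^*,\tag{2.1}$$
with a stationary first regime.

**Assumption A.** For $i=1,2$, we have $f_i\ge\underline c>0$, $f_i(\mathbf 0)\le\bar c$ and
$$|f_i(x)-f_i(x')|\le\sum_k\alpha_k|x_k-x'_k|,\qquad\text{where }\sum_k\alpha_k<1\text{ and }\alpha_k=O(\rho^k).$$

**Assumption B.** The change has size $\Delta\in(0,1]$. That is, $|f_2(x)-f_1(x)|\le C_0\Delta(1+\|x\|)$ on $\mathcal X$, and there is an open ball on which $f_2-f_1\ge\Delta$, or on which $f_2-f_1\le-\Delta$.

Only $f_2$, $\Delta$ and $t^*$ may depend on the sample size. Any fixed pair $f_1\ne f_2$ satisfying A also satisfies B, by continuity.

Under A, the first regime has a stationary ergodic solution (see Lemma 7.1). Let $\pi_K$ be the law of $K$ consecutive values of this solution, and let $h$ be its Shannon entropy rate. For $q>1$, define
$$H_q=\lim_{K\to\infty}\frac{-1}{(q-1)K}\log\sum_w\pi_K(w)^q,\qquad H_\infty=\lim_{K\to\infty}\frac{-1}{K}\log\max_w\pi_K(w).$$
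The numbers $D_q=H_q/\log(1/\rho)$ play the role of the generalized dimensions of Hentschel and Procaccia (1983). The *detection exponent* is
$$\kappa=\inf_{q>1}\frac{q}{2+(q-1)D_q}.\tag{2.2}$$

**Proposition 2.1.** *Under A, these limits exist, $0<H_\infty\le H_q\le h<\infty$, and $H_q\to h$ as $q\downarrow1$. Consequently $0<\kappa\le\min(1/2,1/D_\infty)$, and $\kappa=1/2$ if and only if $h\le R$.*

## 3 Retrospective change-point detection

We observe $Y_1,\dots,Y_n$ and test

- H$_0$: $Y\in\mathcal{OD}(\rho,L)$;
- H$_1$: $Y$ follows (2.1), with A and B.

Let $\widehat X_t$ be $X_t$ with the unobserved values replaced by zero. The test statistic is an average of elementary statistics, each specified by the following choices:

- an integer $j\ge2$ with $\ell=\lfloor n2^{-j}\rfloor\ge\max(3,\log^2n)$, which gives the windows $I_0=\{1,\dots,\ell\}$, $I_1=\{\ell+1,\dots,2\ell\}$ and $I_2=\{n-\ell+1,\dots,n\}$;
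- an integer $i\ge0$ with $\xi=2^i/\sqrt\ell\le1$, which gives the depth $K=\min\{k\ge1:\rho^k\le\xi\}$;
- an integer $r\ge1$, a nonempty word $u$, and a sign.

Put $\mathcal B_K(u)=\{w\in\mathbb N_0^K:\|\mathbf 0w-\mathbf 0u\|<\rho^{|u|}\}$ and $c_0(w)=\#\{K<t\le\ell:W_t=w\}$. The *quota* of $w$ is
$$n_w=\lfloor2^{-r}c_0(w)\rfloor\ \mathbf 1\{w\in\mathcal B_K(u),\ 2^{-r}c_0(w)\ge\log^3\ell\}.$$
For every $w$, select the first $n_w$ times in $I_1$ at which $W_t=w$, and do the same in $I_2$. According to the sign, call one of the two selected sets $\mathcal T^+$ and the other $\mathcal T^-$. Let $\mathcal T$ be their union.

If some quota is not filled in one of the two windows, set $\widehat E=0$. Otherwise set
$$\log\widehat E=\sum_{t\in\mathcal T^+}\log(1+\xi Y_t)-\xi\sum_{t\in\mathcal T^-}Y_t-L\xi^2\sum_{t\in\mathcal T}\Big\{(2+\|\widehat X_t\|)^2+\|\widehat X_{t-K}\|\Big\}.\tag{3.1}$$
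Finally, define
$$\widehat C_{n,j}=\sum_{i,r,u,\pm}\frac{2^{-1-r-2|u|-\sum_ku_k}}{(i+1)(i+2)}\,\widehat E,\qquad \widehat C_n=\sum_j\frac{\widehat C_{n,j}}{j(j-1)}.$$
The weights sum to at most one. At nominal level $\alpha$, we reject when $\widehat C_n\ge1/\alpha$.

Each $\widehat E$ compares equal numbers of observations that follow the same contexts, so the unknown $f$ nearly cancels. The quotas are fixed before these observations arrive, which prevents selection bias. The product form and the averaging are borrowed from the theory of e-values (Vovk and Wang, 2021; Waudby-Smith and Ramdas, 2024).

Let $\chi_n=\sup\{\sqrt\ell\,\rho^\ell:\ell\ge\log^2n\}$. It decreases faster than any power of $n$.

**Theorem 3.1.** *For every $n$ and every process in $\mathcal{OD}(\rho,L)$,*
$$\mathbb P(\widehat C_n\ge1/\alpha)\le\alpha+L\chi_n.$$
*The last term is absent if $X_1=\mathbf 0$.*

**Theorem 3.2.** *Under H$_1$, let $t^*=\lfloor n\tau^*\rfloor$ with $\tau^*\in(0,1)$. Then $\widehat C_n\to\infty$ in probability in each of the following cases:*

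*(i) $\Delta_n\ge n^{-\kappa+\varepsilon}$ for some $\varepsilon>0$;*

*(ii) $h<R$ and $\sqrt n\Delta_n\to\infty$.*

The converse holds at every first regime, even for tests that know $G$, $f_1$ and $f_2$. Write $\mathbb E_{t^*}$ for the expectation under (2.1).

**Theorem 3.3.** *Assume A and B, and let $L$ be large enough in terms of $G$, $\rho$ and the constants in A. Suppose that $\Delta_n\le n^{-\kappa-\varepsilon}$ for some $\varepsilon>0$, or that $\sqrt n\Delta_n\to0$. Let $\phi_n$ be any tests based on $Y_1,\dots,Y_n$.*

*(i) If $\limsup_n\sup_{\mathcal{OD}(\rho,L)}\mathbb E\phi_n\le\alpha$, then $\limsup_n\max_{1\le t^*\le n}\mathbb E_{t^*}\phi_n\le\alpha$.*

*(ii) If this level condition holds only over the stationary ergodic members of $\mathcal{OD}(\rho,L)$, then $\limsup_n n^{-1}\sum_{t^*=1}^n\mathbb E_{t^*}\phi_n\le2\alpha$.*

Diop and Kengne (2020) allow lag weights of order $k^{-\gamma}$. The next result shows what happens with such weights when $f$ is unknown.

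**Corollary 3.4.** *Assume A and B. Let $\gamma>1$, $\eta>0$, and let $L$ be large enough. Replace the null class by the processes whose conditional mean $f(X_t)$, $t\geq1$, has Lipschitz weights $\alpha_k+\eta k^{-\gamma}$, and which satisfy $\mathbb E(Y_t^2|\mathcal F_{t-1})\le L(1+f(X_t))^2$ and $\sup_t\mathbb EY_t\le L$. Then both conclusions of Theorem 3.3 hold whenever $\Delta_n\le n^{-\varepsilon}$ for some $\varepsilon>0$.*

## 4 Sequential change-point detection

A historical sample $Y_1,\dots,Y_m$ is available, and further observations arrive one at a time. The null hypothesis H$_0^*$ is $Y\in\mathcal{OD}(\rho,L)$. The alternative H$_1^*$ is (2.1), with A, B and a change at $k^*\ge m$. The procedure stops at
$$\tau(m)=\inf\Big\{k>m:\ \widehat C_k\ge\frac{k(k+1)}{\alpha m}\Big\}.$$

**Theorem 4.1.** *Under H$_0^*$, $\mathbb P(\tau(m)<\infty)\le\alpha+L\chi_m$ for every $m$.*

**Theorem 4.2.** *Assume H$_1^*$, fix $\varepsilon>0$, and let $m\to\infty$.*

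*(i) There is a constant $C$ such that, if $d=\Delta^{-1/\kappa-\varepsilon}+(\log k^*)^C$ is at most $k^*/2$, then $\mathbb P(\tau(m)\le k^*+d)\to1$.*

*(ii) Let $L$ be as in Theorem 3.3, $T<\infty$ and $\Delta\le m^{-\kappa-\varepsilon}$. Consider any monitoring procedure with asymptotic false alarm probability at most $\alpha$, uniformly over H$_0^*$. It stops by time $Tm$ with probability at most $\alpha+o(1)$.*

Suppose that $k^*$ is proportional to $m$. Then a change of size $m^{-a}$ is detected with delay $o(m)$ if $a<\kappa$, and it cannot be detected within time $O(m)$ if $a>\kappa$.

For a fixed change the delay is polylogarithmic. The bound of Diop and Kengne (2020) is $O_P(m^{1/2+\varepsilon})$. Logarithmic delays for a change in the marginal mean are obtained by Bastian and Kutta (2025).

## 5 Some examples

**Independent counts.** If $f_1\equiv\lambda$, then $H_q=(1-q)^{-1}\log\sum_yG_\lambda(y)^q$, so (2.2) is explicit. The rate can be slower than $n^{-1/2}$ even for independent Poisson data, because the test must remain valid for series with memory $\rho$.

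**INGARCH(1,1).** Let $\lambda_t=\omega+aY_{t-1}+\beta\lambda_{t-1}$, with positive parameters, $a+\beta<1$ and $\beta<\rho$. Then
$$f(x)=\frac{\omega}{1-\beta}+a\sum_k\beta^{k-1}x_k.$$
Its three partial derivatives are linearly independent affine functions of $x$. Hence a small displacement of the parameter in any fixed direction satisfies A and B, with $\Delta$ proportional to its length.

**The Ericsson B fits.** Diop and Kengne (2020) estimate $(\omega,a,\beta)=(8.35,0.20,0.11)$ and $(2.35,0.12,0.61)$ on the two segments of their transaction data. Take each as a first regime, with the Poisson law and $\rho$ slightly above $\beta$.

The first has mean $12.1$. An integer-valued law with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$. This gives $h<2.7$, while $R\approx4.4$, so the rate is $n^{-1/2}$.

The second has $\lambda_t\ge6$. Hence $H_\infty\ge-\log G_6(6)>1.82$ and $\kappa<0.28$. Both sides of the threshold therefore occur at realistic parameter values.

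## 6 Concluding remarks

For the alternatives considered, the parametric form of the conditional mean can be dropped at no cost in rate when $\rho^2e^h<1$. When $\rho^2e^h>1$ the cost is polynomial, and (2.2) gives its exponent.

Several questions remain. When $h\ge R$, the boundary is determined only up to a factor $n^{o(1)}$. The delay in Theorem 4.2(i) is not claimed to be optimal. Negative binomial laws with quadratic variance are allowed under the null hypothesis, but are not covered by the power analysis. The test requires $\rho$ and $L$, and its constants were chosen for the proofs rather than for small samples.

## 7 Proofs of the main results

The constants $C,c>0$ depend only on fixed quantities and may change from line to line. Choose $\tilde\rho\in(\rho,1)$ with $\gamma_0=\sum_k\alpha_k\tilde\rho^{-k}<1$. Let $P_x(w)$ be the probability that the $f_1$-chain started from the past $x$ begins with the word $w$.

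### 7.1 Preliminary results

The first lemma concerns chains $Y_t=N_t(\lambda_t)$ with $\lambda_t=f_{(t)}(X_t)$, where $(f_{(t)})$ is a deterministic sequence in $\{f_1,f_2\}$. Part (i) is the usual contraction argument (Doukhan and Wintenberger, 2008).

**Lemma 7.1.**

*(i) Two chains started at time $1$ from $x$ and $x'$, with the same $N_t$ and $f_{(t)}$, satisfy*
$$\mathbb E|Y_t-Y_t'|=\mathbb E|\lambda_t-\lambda'_t|\le C\tilde\rho^{\,t}\|x-x'\|.$$
*Each $f_i$ has a stationary ergodic solution.*

*(ii) There is $s_0>0$ such that these solutions, the process (2.1) and the chains started from $\mathbf 0$ satisfy, for all $t$ and all $K\ge1$,*
$$\mathbb E\exp\{s_0(\|X_t\|+Y_t+\dots+Y_{t+K-1})\}\le e^{CK}.$$

*(iii) For $\lambda,\lambda'\ge\underline c$, we have $|\log G_\lambda(y)-\log G_{\lambda'}(y)|\le C(1+y)|\lambda-\lambda'|$. Moreover, for $f_2$ as well as for $f_1$,*
$$\Big|\log\frac{P_x(w)}{P_{x'}(w)}\Big|\le C\|x-x'\|\sum_j\rho^j(1+w_j),\qquad P_x(0^j)\ge e^{-C(j+\|x\|)}.$$

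**Proof.** (i) Since $N_t$ is nondecreasing, the two expectations are equal. Call them $e_t$. Then
$$e_t\le\sum_{k<t}\alpha_ke_{t-k}+C\rho^t\|x-x'\|,$$
and the bound follows by induction. Chains started from $\mathbf 0$ have uniformly bounded means. They therefore converge in $L^1$ as the starting time tends to $-\infty$. For constant $f_{(t)}$, the limit is a stationary function of the i.i.d. sequence $(N_t)$, so it is ergodic.

(ii) By Fatou's lemma it suffices to treat a chain started from $\mathbf 0$. Let $b_j=\tilde\rho^{\,t-j}$ for $j<t$, $b_j=1$ for $t\le j<t+K$, and $b_j=0$ afterwards. Since $b_{j+k}\le\tilde\rho^{-k}b_j$,
$$\sum b_j\lambda_j\le CK+\gamma_0\sum b_jY_j.$$
The function $\psi(s)=\log\mathbb Ee^{sN_1(1)}$ is convex and vanishes at $0$, so $\psi(sb_j)\le b_j\psi(s)$. Hence
$$\mathbb E\exp\Big\{s\sum b_jY_j-\psi(s)\sum b_j\lambda_j\Big\}\le1.$$
As $\psi'(0)=1$, the number $s_0=s-\gamma_0\psi(s)$ is positive for small $s>0$.

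(iii) The probability $G_\lambda(y)$ equals $e^{-c\lambda}$ times a polynomial in $\lambda$ of degree $y$ with nonnegative coefficients. Its logarithmic derivative thus lies in $[-c,y/\lambda]$. Summing along a word gives the remaining claims. $\square$

The next lemma modifies words so that they can be concatenated at small cost. It allows a subadditivity argument in the manner of Lanford (1973). Given an integer $A$, put
$$\mathcal S_K=\Big\{w\in\mathbb N_0^K:\sum w_j\le AK\Big\},\qquad \mathcal X_K=\{x:\|x\|\le K^{2/3}\},\qquad p_K(v)=\inf_{x\in\mathcal X_K}P_x(v).$$

**Lemma 7.2.** *For large $K$ there is a map $\Psi:\mathcal S_K\to\mathcal S_K$, at most $e^{K^{3/4}}$-to-one, such that*
$$P_x(w)\le e^{K^{3/4}}p_K(\Psi w)\ \text{ if }\|x\|\le AK,\qquad x'\,\Psi w\in\mathcal X_K\ \text{ if }x'\in\mathcal X_K.$$

**Proof.** Let $J=\lceil K^{2/3}\rceil$ and $m_i=\sum_j\rho^{|i-j|}w_j$. Since $\sum_im_i\le CK$, there are $i\in(J,2J]$ and $i'\in(K-J,K]$ with $m_i,m_{i'}\le CK^{1/3}$. Put $v=(w_{i+1},\dots,w_{i'})$ and $\Psi w=0^iv0^{K-i'}$.

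The word $w$ is determined by $\Psi w$, its first $2J$ entries and its last $J$ entries. So the multiplicity is at most $(AK+1)^{3J}$.

For large $K$ we have $\|xw_1\cdots w_i\|\le1+m_i$ and $\|x'0^i\|\le1$. Also $\sum_j\rho^j(1+v_j)\le C+m_i$. Lemma 7.1(iii) gives
$$P_x(w)\le P_{xw_1\cdots w_i}(v)\le e^{CK^{2/3}}P_{x'0^i}(v).$$
Finally, $\|x'0^iv\|\le1+m_{i'}$. Thus $x'\,\Psi w\in\mathcal X_K$, and each of the two runs of zeros has conditional probability at least $e^{-CK^{2/3}}$. $\square$

**Proof of Proposition 2.1.** Write $|\cdot|_q$ for the $\ell^q$ norm. For $z\in[0,1]$, put $\varphi_K(z)=-K^{-1}\log|\pi_K|_{1/z}$.

*Existence of the limits.* For a block length $b$, let $\pi'$ be the part of $\pi_b$ coming from the event $\{\|X_1\|+Y_1+\dots+Y_b\le Ab\}$. By Lemma 7.1, $|\pi_b-\pi'|_1\le e^{(C-s_0A)b}$ and $\pi_b(0^b)\ge e^{-Cb}$. For large $A$, it follows that $|\pi'|_q\ge\frac12|\pi_b|_q$ for all $q\in[1,\infty]$.

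Let $p$ be the restriction of $p_b$ to the finite set $\mathcal U=\Psi(\mathcal S_b)$. For large $b$ and $v_1,\dots,v_k\in\mathcal U$, Lemma 7.2 yields
$$|p|_q\ge\tfrac12e^{-2b^{3/4}}|\pi_b|_q,\qquad \pi_{kb}(v_1\cdots v_k)\ge\tfrac12\prod_ip(v_i).\tag{7.1}$$
Since $|\pi_K|_q$ is nonincreasing in $K$, we obtain $\limsup_K\varphi_K(z)\le\varphi_b(z)+O(b^{-1/4})$. Hence $\varphi_K(z)$ converges to a finite limit $\varphi(z)$, which equals $(1-z)H_{1/z}$ for $z<1$.

The inequalities $H_\infty\le H_q\le h$ hold for all Rényi entropies, and $h<\infty$ because $\mathbb EY_1<\infty$. By convolution, $\max_yG_\lambda(y)\le\max_yG_{\underline c}(y)<1$. So $H_\infty>0$.

*The limit $q\downarrow1$.* Let $\iota_j=-\log G_{\lambda_j}(Y_j)\ge0$. Its stationary mean is $h$. We claim that, for every $\eta>0$ and large $K$,
$$\mathbb P\Big(\sum_{j\le K}\iota_j\le(h-\eta)K\Big)\le e^{-cK}.\tag{7.2}$$

By Lemma 7.1(ii), $\sum_{j\le K}\|X_j\|\le C_1K$ outside an exponentially small event. For fixed $\delta>0$, at most $\delta K$ indices then have $\|X_j\|>C_1/\delta$.

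Couple a chain started from $\|x\|\le C_1/\delta$ with the stationary chain. By Lemma 7.1, they agree after a time that is bounded in probability, and the sum of the later differences between their $\iota_j$ is bounded in probability. Both bounds are uniform in $x$. The ergodic theorem therefore gives a $b$ such that
$$P_x\big(\iota_1+\dots+\iota_b<(1-\delta)hb\big)\le\delta\qquad\text{whenever }\|x\|\le C_1/\delta.$$

Call $j$ bad if $\|X_j\|\le C_1/\delta$ and $\iota_j+\dots+\iota_{j+b-1}<(1-\delta)hb$. Apply Azuma's inequality in each residue class modulo $b$. Outside an exponentially small event, at most $2\delta K$ indices are bad. Each $\iota_j$ belongs to at most $b$ blocks, so then $\sum_{j\le K}\iota_j\ge(1-4\delta)(1-\delta)hK$. This proves (7.2).

By Jensen's inequality and (7.2),
$$\sum_w\pi_K(w)^q\le\mathbb E\sum_wP_{X_1}(w)^q=\mathbb Ee^{-(q-1)\sum_{j\le K}\iota_j}\le e^{-(q-1)(h-\eta)K}+e^{-cK}.$$
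Thus $H_q\ge h-\eta$ for $q$ close to $1$.

The claims on $\kappa$ follow from (2.2). Indeed, its $q$-th term is below $1/2$ exactly when $H_q>R$. $\square$

Since $|\pi_K|_\infty\le|\pi_K|_{1/z}\le|\pi_K|_\infty^{1-z}$, the function $\varphi$ is continuous at $0$. Therefore
$$a^*:=\sup_{0\le z\le1}\{Rz+\varphi(z)\}=\frac R{2\kappa}.$$

**Lemma 7.3.** *Fix a word $u$, and let $\mathcal D_K(a)=\{w\in\mathcal B_K(u):\pi_K(w)\ge e^{-aK}\}$.*

*(i) If $a>a^*$, then $\pi_K(\mathcal D_K(a))\ge e^{-(a-R)K}$ for large $K$.*

*(ii) If $a>h$, then $\liminf_K\pi_K(\mathcal D_K(a))>0$.*

**Proof.** (i) Take $a^*<a'<a$. Each $\varphi_b$ is nonincreasing, so convergence on a fine grid gives $\limsup_b\sup_z\{Rz+\varphi_b(z)\}\le a^*$. By (7.1), we can fix $b$ so that
$$zRb-\log|p|_{1/z}\le a'b\qquad\text{for all }z\in[0,1].$$
For a probability $\nu$ on $\mathcal U$, let $\mathrm{Ent}(\nu)$ be its entropy and put $\Lambda(\nu)=-\sum_v\nu(v)\log p(v)$. The left side above equals
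$$\min_\nu\{\Lambda(\nu)-z\,\mathrm{Ent}(\nu)+zRb\}.$$
The expression in braces is convex in $\nu$ and affine in $z$. By the minimax theorem, some $\nu$ satisfies both
$$\Lambda(\nu)\le a'b\qquad\text{and}\qquad\Lambda(\nu)-\mathrm{Ent}(\nu)\le(a'-R)b.$$

Fix $j_0$ with $\rho^{j_0}b^{2/3}<1$, and write $K=kb+j+|u|$ with $j_0\le j<j_0+b$. Consider the words $v_1\cdots v_k0^ju$ in which the empirical law of the $v_i$ is a given rounding of $\nu$. They lie in $\mathcal B_K(u)$, and there are $e^{k\,\mathrm{Ent}(\nu)+o(k)}$ of them. As in (7.1), each has probability at least $c\prod_ip(v_i)=e^{-k\Lambda(\nu)+o(k)}$. This proves (i).

(ii) Choose $C$ with $\mathbb P(\|X_1\|\le C)\ge1/2$, and $j$ with $\rho^jC<1$. From such a past, the chain emits $0^ju$ with probability bounded below. So $\pi_K(\mathcal B_K(u))\ge c$ for large $K$.

The Shannon–McMillan–Breiman theorem holds for stationary ergodic sequences on a countable alphabet with finite marginal entropy (Chung, 1961). It gives $-K^{-1}\log\pi_K(Y_1,\dots,Y_K)\to h$ almost surely, and (ii) follows. $\square$

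Let $\pi^{(i)}$ denote the stationary law of $W_t$ under $f_i$.

**Lemma 7.4.** *Under (2.1), let $I$ be an interval of length $\ell\to\infty$ inside regime $i$, and let $K=O(\log\ell)$. Put $c_I(w)=\#\{t\in I:W_t=w\}$. With probability tending to one, $\max_{t\in I}\|X_{t-K}\|\le C\log\ell$ and, for all $w$,*
$$\tfrac12\ell\pi^{(i)}(w)-C\log^{5/2}\ell\le c_I(w)\le2\ell\pi^{(i)}(w)+C\log^{5/2}\ell.$$
*If $\Delta\le\log^{-4}\ell$, then $\pi^{(2)}(w)\ge\frac12\pi^{(1)}(w)-\ell^{-2}$ for all $w$ and large $\ell$.*

**Proof.** The first bound follows from Lemma 7.1(ii). By the same lemma, we may ignore words with an entry above $C\log\ell$. This leaves $\exp\{O(\log\ell\log\log\ell)\}$ words.

Let $g$ be a large multiple of $\log\ell$. Let $\widetilde W_t$ be the context of the $f_i$-chain restarted from $\mathbf 0$ at time $t-g$. By Lemma 7.1(i), it differs from the stationary context with probability at most $\ell^{-3}$. The same bound holds with $W_t$ in place of the stationary context, except at the first $g$ times of $I$.

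The sequence $(\widetilde W_t)$ splits into $g$ i.i.d. subsequences. If $\tilde c$ is its count of a given word in $I$, Hölder's inequality gives
$$\mathbb Ee^{\pm\tilde c/g}\le\exp\{(e^{\pm1}-1)\mathbb E\tilde c/g\}.$$
Hence $\frac12\mathbb E\tilde c-gx\le\tilde c\le2\mathbb E\tilde c+gx$ with probability at least $1-2e^{-x}$. Take $x=\log^{3/2}\ell$ and use a union bound.

For the last claim, compare the restarted chains of the two regimes. On paths with entries at most $C\log\ell$, their log-likelihood ratio is $O(\Delta\log^3\ell)=o(1)$, by B and Lemma 7.1(iii). The other paths have probability at most $\ell^{-3}$. $\square$

### 7.2 Results of the retrospective detection

#### 7.2.1 Proof of Theorem 3.1

Fix an elementary statistic and put $\lambda_t=f(X_t)$. The events $\{t\in\mathcal T^\pm\}$ belong to $\mathcal F_{t-1}$. Use (1.1), together with $1+x\le e^x$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. They show that
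$$\mathcal M=\prod_{t\in\mathcal T^+}(1+\xi Y_t)e^{-\xi\lambda_t}\prod_{t\in\mathcal T^-}\exp\Big\{\xi(\lambda_t-Y_t)-\tfrac12L\xi^2(1+\|X_t\|)^2\Big\}$$
is the final value of a nonnegative supermartingale started at $1$.

When the quotas are filled, $\mathcal T^+$ and $\mathcal T^-$ can be paired by equal contexts. Hence
$$\Big|\sum_{\mathcal T^+}\lambda_t-\sum_{\mathcal T^-}\lambda_t\Big|\le L\rho^K\sum_{\mathcal T}\|X_{t-K}\|.$$
On $\Omega_n=\{\chi_n\|X_1\|\le1\}$, every selected time satisfies $\rho^{t-1}\|X_1\|\le\xi\le1$. Therefore
$$\|X_t\|\le1+\|\widehat X_t\|,\qquad\rho^K\|X_{t-K}\|\le\xi(1+\|\widehat X_{t-K}\|).$$
Comparing with (3.1) gives $\widehat E\le\mathcal M$ on $\Omega_n$. This is trivially true when a quota is not filled. Thus
$$\mathbb E\big[\widehat C_n\mathbf 1_{\Omega_n}\big]\le1.\tag{7.3}$$
Since $\mathbb P(\Omega_n^c)\le L\chi_n$, Markov's inequality concludes the proof. $\blacksquare$

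#### 7.2.2 Proof of Theorem 3.2

Fix $j$ with $2^{1-j}<\min(\tau^*,1-\tau^*)$ and apply the following lemma.

**Lemma 7.5.** *Under H$_1$, let $\ell=\lfloor n2^{-j}\rfloor\to\infty$ be an admissible window length with $2\ell\le t^*\le n-\ell$.*

*(i) If $\Delta\ge\ell^{-\kappa+\varepsilon}$, then $\mathbb P(\log\widehat C_{n,j}\ge\ell^{c})\to1$, where $c>0$ depends only on $\varepsilon$ and the fixed quantities.*

*(ii) If $h<R$ and $\sqrt\ell\Delta\to\infty$, then $\widehat C_{n,j}\to\infty$ in probability.*

**Proof.** Choose a word $u^*$ such that the ball of radius $2\rho^{|u^*|}$ around $\mathbf 0u^*$ lies in the ball of Assumption B. Choose the sign that places $\mathcal T^+$ in the regime with the larger mean on that ball. Passing to subsequences, we may assume that one of three cases holds.

*Case 1: $\ell^{-\kappa+\varepsilon}\le\Delta\le\log^{-4}\ell$.* Take $u=u^*$, $r=4$, and $\xi$ with $\xi\le\Delta/\log^2\ell<2\xi$. Then $e^{RK}\asymp\xi^{-2}$ and $e^{a^*K}\asymp\xi^{-1/\kappa}$. So we can fix $a>a^*$ and $c>0$ with $e^{aK}\le\ell^{1-2c}$. Put $\mathcal D=\mathcal D_K(a)$.

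*Case 2: $h<R$, $\sqrt\ell\Delta\to\infty$ and $\Delta\le\log^{-4}\ell$.* Take $u=u^*$, $r=4$ and $\xi=\ell^{-1/2}$. Put $\mathcal D=\mathcal D_K(a)$ with $h<a<R$.

*Case 3: $\Delta>\log^{-4}\ell$.* Take $\xi$ as in Case 1, so that $K\to\infty$ and $K=O(\log\log\ell)$. Take $u=0^{K-|u^*|}u^*$ and $\mathcal D=\mathcal B_K(u)=\{u\}$. By Lemma 7.1(iii), $\pi^{(i)}(u)\ge e^{-CK}$ for $i=1,2$. Let $r$ be the least integer with $2^{3-r}\le e^{-CK}$.

In every case $r\ge3$, and
$$\pi^{(2)}\ge2^{3-r}\pi^{(1)}-\ell^{-2}\ \text{ on }\mathcal B_K(u),\qquad2^{-r}\ell\pi^{(1)}\ge\ell^{c}\ \text{ on }\mathcal D.$$
Work on the event of Lemma 7.4 for the three windows. A word with positive quota has $\ell\pi^{(1)}(w)\ge c_0(w)/3$. In each of $I_1$ and $I_2$, it therefore occurs at least
$$\tfrac43\,2^{-r}c_0(w)-C\log^{5/2}\ell\ \ge\ n_w$$
times. So all quotas are filled, and the number of pairs satisfies
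$$M:=\sum_wn_w\ge2^{-r-2}\ell\,\pi^{(1)}(\mathcal D).\tag{7.4}$$

At a selected time, $\|X_t-\mathbf 0u^*\|<\rho^{|u^*|}+C\xi\log\ell$. Since $\xi\log\ell\to0$, the past $X_t$ lies in the ball of Assumption B. Pairing equal contexts gives
$$\sum_{\mathcal T^+}\lambda_t-\sum_{\mathcal T^-}\lambda_t\ge M\Delta-C\xi\sum_{\mathcal T}\|X_{t-K}\|.$$
The number $M$ is $\mathcal F_\ell$-measurable. Selection and membership of the ball are predictable, and $\mathbb E(Y_t^2|\mathcal F_{t-1})$ is bounded on the ball. Hence $\sum_{\mathcal T^\pm}(Y_t-\lambda_t)=O_P(\sqrt M)$ and $\sum_{\mathcal T}Y_t^2=O_P(M)$. With $\log(1+x)\ge x-x^2/2$, we obtain
$$\log\widehat E\ge M\xi\Delta-O_P(\xi\sqrt M+\xi^2M)-C\xi^2\sum_{\mathcal T}\|X_{t-K}\|.$$

In Case 1, (7.4) and Lemma 7.3(i) give $M\xi^2\ge C^{-1}\ell e^{-aK}\ge\ell^{c}$. In Case 3, $M\xi^2\ge\ell/\log^C\ell$. In both cases the last sum is at most $CM\log\ell$, so
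$$\log\widehat E\ge M\xi^2\{\log^2\ell-O_P(\log\ell)\}.$$
The weight of $\widehat E$ in $\widehat C_{n,j}$ is at least $\log^{-C}\ell$. This settles these two cases.

In Case 2, Lemma 7.3(ii) gives $c\ell\le M\le\ell$, and the last sum is $O_P(\ell)$. Thus $\log\widehat E\ge c\sqrt\ell\Delta-O_P(1)$, and the weight is constant. $\blacksquare$

#### 7.2.3 Proof of Theorem 3.3(i)

Let $Q$ be the law of (2.1), and let $\mu_t$ be its conditional mean, viewed as a function of the past. All bounds below are uniform in $t^*$.

Suppose first that $\sqrt n\Delta\to0$. The law $G_\lambda$ is the image of a Poisson law under a fixed kernel, so $\mathrm{KL}(G_\lambda\|G_{\lambda'})\le C(\lambda-\lambda')^2$ for $\lambda'\geq\underline c$. The divergence of $Q$ from the stationary $f_1$-process is then $O(n\Delta^2)$. Both parts of the theorem follow in this case.

Now let $\Delta\le n^{-\kappa-\varepsilon}$. We construct null laws $P_\zeta$ whose average $\bar P$ satisfies
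$$d_{TV}(Q,\bar P)\to0\qquad\text{on }(Y_1,\dots,Y_n).\tag{7.5}$$
This implies (i). As in Robins et al. (2009), the regression function and the design are perturbed together. Here the design is perturbed sequentially, through the posterior law of the regression function.

**Step 1: the functions.** Fix $\kappa'\in(\kappa,\kappa+\varepsilon)$ and $q>1$ with
$$q<\kappa'\{2+(q-1)D_q\}.\tag{7.6}$$
Put $J=\lceil q\rceil$, $K=\lceil2\kappa'\log n/R\rceil$ and $\sigma=\rho^{K+1}/2$. Then $\sigma\asymp n^{-\kappa'}$ and $\Delta/\sigma\le n^{-c}$ for large $n$.

Let $B=AK$. Call $t\ge1$ *tame* if
$$\|X_{t'-K}\|+Y_{t'-K}+\dots+Y_{t'-1}\le B\qquad\text{for all }1\le t'\le t.$$
This event is predictable. For large $A$, Lemma 7.1(ii) shows that $n$ is tame with $Q$-probability tending to one.

To each $U\in\mathcal S_K$ attach an independent label $\zeta_U$, uniform on $\{\pm1\}\times\{0,\dots,B\}$. If the last $K+1$ observations of $x$ form the word $Ua$ and $\zeta_U=(s,a)$, put $f_\zeta(x)=f_1(x)+s\sigma$. Otherwise put $f_\zeta(x)=f_1(x)$.

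Distinct integers differ by at least one. Hence $f_\zeta$ has Lipschitz weights
$$\alpha_k+2\sigma\mathbf 1\{k\le K+1\}\le\alpha_k+\rho^k.\tag{7.7}$$

**Step 2: the null laws.** At a tame time, $\underline c\le\mu_t\le CK$. By Markov's inequality, $G_{\mu_t-\underline c}$ has an atom $y^*\le CK$ of mass at least $c/K$. Convolving with $G_{\underline c}$, we see that $G_{\mu_t}$ gives mass at least $2\delta$ to each of $y^*,y^*+1,y^*+2$, where $\delta=c/K$. For $z=\pm1$, define
$$G^z(y)=G_{\mu_t}(y)+z\delta\big(\mathbf 1\{y=y^*+1\}-\mathbf 1\{y=y^*\}\big).$$
This law has mean $\mu_t+z\delta$, and each of the three atoms keeps mass at least $\delta$. Under $Q$, we may generate $Y_t$ at a tame time by drawing a fair sign $Z_t$ and then sampling from $G^{Z_t}$.

For $0\le a\le B$, choose two of the three atoms, $y_1<y_2$, both different from $a$. Define $\psi_a$ to be zero except for
$$\psi_a(a)=1,\qquad\psi_a(y_1)=-\frac{G^z(a)}{G^z(y_1)}\,\frac{y_2-a}{y_2-y_1},\qquad\psi_a(y_2)=-\frac{G^z(a)}{G^z(y_2)}\,\frac{a-y_1}{y_2-y_1}.$$
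Then
$$\sum_yG^z(y)\psi_a(y)=\sum_yy\,G^z(y)\psi_a(y)=0,\qquad|\psi_a|\le CK^2.\tag{7.8}$$

Call a tame time $t>K$ *active* if both of the following hold:

- (a) $W_t$ differs from $W_{t-1},\dots,W_{t-K}$;
- (b) there are no times $K<t_1<\dots<t_J<t_{J+1}=t$, with gaps at least $K$, that all have the same context.

Under $P_\zeta$, the initial past $X_1$ has its law under $Q$. At a time that is not tame, $Y_t$ is drawn from $G_{f_\zeta(X_t)}$. At a tame time there are two moves.

*First move.* Draw $Z_t=\pm1$ with mean $(f_\zeta(X_t)-\mu_t)/\delta$. This mean is $O(\sigma K)$.

*Second move.* If $t$ is not active, draw $Y_t$ from $G^{Z_t}$. If $t$ is active, let $p(s,a)$ be the posterior law of $\zeta_{W_t}$ under the mixture constructed so far, given $X_t$ and $Z_1,\dots,Z_t$. Let $\Gamma_t(a)=O(\Delta K)$ be the value that $\mu_{t+1}-f_1(X_{t+1})$ takes when $Y_t=a$. Put
$$d_a=\tfrac12\{\Gamma_t(a)/\sigma-p(1,a)+p(-1,a)\}.$$
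If $\zeta_{W_t}=(s,a)$, draw $Y_t$ from
$$G^{Z_t}(y)\Big\{1+\frac{s\,d_a\,\psi_a(y)}{p(s,a)}\Big\}.\tag{7.9}$$

Averaging (7.9) with respect to $p$ gives $G^{Z_t}$. The posterior after the second move is therefore
$$p'(s,a)=p(s,a)+s\,d_a\,\psi_a(Y_t).\tag{7.10}$$

**Step 3: these laws are well defined and satisfy H$_0$.** The first move depends only on $\zeta_{W_{t-1}}$, and the second only on $\zeta_{W_t}$. So the labels remain independent under the posterior, and each move updates at most one of them.

For a given label, put $e=\max_{s,a}|2(B+1)p(s,a)-1|$. Initially $e=0$. While $e\le1$, a first move increases $e$ by at most $C\sigma K$. In an active second move, $|d_a|\le C\Delta K/\sigma+e/(2B+2)$. By (7.8) and (7.10), such a move replaces $e$ by at most
$$CK^2e+CK^4\Delta/\sigma.$$

If $t$ is active, (a) and (b) show that $W_t$ has occurred at most $JK+1$ times in $\{0,\dots,t-1\}$. Fewer than $J$ of these times were active. Since $J$ is fixed, induction gives, for every history,
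$$e\le K^{C}(\sigma+\Delta/\sigma)\le n^{-c}$$
at every active move. Hence the factor in braces in (7.9) is uniformly $1+o(1)$.

By (7.8), the law (7.9) is a probability with mean $\mu_t+Z_t\delta$. Averaging over $Z_t$ gives the conditional mean $f_\zeta(X_t)$ exactly. At a tame time, the conditional law is within a factor $1+o(1)$ of $G_{\mu_t}$, and $|\mu_t-f_\zeta(X_t)|\le2\sigma$. So the second moment bound in (1.1) holds. Both properties persist when the signs $Z_t$ are integrated out. With (7.7), this shows that $P_\zeta\in\mathcal{OD}(\rho,L)$.

**Step 4: exact imitation at active times.** Suppose that $t$ is active and $t+1$ is tame. Then $a=Y_t\le B$. Since $\psi_a(a)=1$, (7.10) gives
$$\sigma\{p'(1,a)-p'(-1,a)\}=\Gamma_t(a).$$
The posterior mean of $f_\zeta(X_{t+1})$ is thus $\mu_{t+1}$. So $Z_{t+1}$ is conditionally fair under $\bar P$.

At every tame time, the conditional law of $Y_t$ after the first move is $G^{Z_t}$ under both $Q$ and $\bar P$. Apply the chain rule to $X_1$ and the pairs $(Z_t,Y_t)$ at tame times $t\le n$. It gives
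$$\mathrm{KL}(Q\|\bar P)\le C\sigma^2K^2\big(1+\mathbb E_Q\#\{t\le n:\ t\text{ tame and not active}\}\big).\tag{7.11}$$

**Step 5: counting the other times.** On the $K$ steps before a tame time, the log-likelihood ratio between $Q$ and the $f_1$-chain is $O(\Delta K^2)$. Also $\pi_K\ge p_K/2$. Hence, by Lemma 7.2, for $t>K$ and $w\in\mathcal S_K$,
$$Q(t\text{ tame},\,W_t=w\mid\mathcal F_{t-K-1})\le\bar p(w):=4e^{K^{3/4}}\pi_K(\Psi w).$$
The bound on the multiplicity of $\Psi$ gives
$$\Xi:=\sum_w(n\bar p(w))^q\le n^{\,q-\kappa'(q-1)D_q+o(1)}.$$
By (7.6), $\sigma^2\Xi\le n^{-c}$.

For $1\le k\le K$, the equality $W_t=W_{t-k}$ determines $W_t$ from $\mathcal F_{t-K-1}$. So the expected number of tame times $t>K$ violating (a) is at most
$$Kn\max_w\bar p(w)\le K\Xi^{1/q}\le K(1+\Xi).$$
By successive conditioning, the expected number violating (b) is at most
$$\sum_w\min\{n\bar p(w),(n\bar p(w))^{J+1}\}\le\Xi.$$

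The right side of (7.11) is therefore at most $CK^3\sigma^2(1+\Xi)$, which tends to zero. Pinsker's inequality and $Q(n\text{ tame})\to1$ give (7.5). $\blacksquare$

#### 7.2.4 Proof of Theorem 3.3(ii)

Use the preceding construction with horizon $2n$ and a change at time $n$. Fix $\zeta$, and put $g=2\lceil\log^2n\rceil$. Starting from $\mathbf 0$, repeat the following cycle of length $g+2n$.

1. Draw an auxiliary past $X'$ from the stationary $f_1$-law, independently of all earlier variables.
2. For $g$ steps, set $Y_t=N_t(f_\zeta(X_t))$, and extend $X'$ by $Y_t'=N_t(f_1(X'_t))$.
3. If now $\|X_t-X'_t\|>n^{-2}$, draw from $G_{f_\zeta(X_t)}$ for the remaining $2n$ steps. Otherwise run the construction of $P_\zeta$ afresh. All its ingredients are computed from $X'$ extended by the new observations, except that $f_\zeta$ is evaluated at the true past.

This process satisfies (1.1) with $f_\zeta$. Given the full history, its conditional law is at most $2G_\mu$ for some $\mu$ with $|\mu-f_\zeta(X_t)|\le1$. Its fourth central conditional moment is thus at most $C(1+f_\zeta(X_t))^2$. The weights on the left of (7.7) have sum at most some $\gamma_1<1$. With $m_t=\max_{s\le t}(\mathbb EY_s^4)^{1/4}$, we obtain
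$$(\mathbb EY_t^4)^{1/4}\le C+\gamma_1m_{t-1}+C(1+m_{t-1})^{1/2}.$$
So $\mathbb EY_t^4$ is bounded uniformly in $t$, $n$ and $\zeta$.

As in Lemma 7.1(i), $\mathbb E|Y_t-Y'_t|\le C(\sigma+\tilde\rho^{\,j})$ at step $j\le g$ of a cycle. With probability $1-o(1)$, the last $g/2$ values agree and $\|X_t-X_t'\|\le n^{-2}$. Using the true past in $f_\zeta$ then changes each transition by $O(Kn^{-2})$ in total variation. Hence the law of the last $2n$ observations of every cycle is within $o(1)$ of $P_\zeta$. By (7.5), its average over $\zeta$ is within $o(1)$ of $Q$.

Under $Q$, the first $n$ windows of length $n$ have their change at $t^*=n,\dots,1$. There are finitely many $\zeta$. So one of them satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\phi_n(Y_{t+1},\dots,Y_{t+n})\ge\frac1{2n+g}\sum_{t^*=1}^n\mathbb E_{t^*}\phi_n-o(1).\tag{7.12}$$

The Cesàro averages of the shifted laws of this process are tight on $\mathbb N_0^{\mathbb Z}$. Take a weak limit along a sequence that realizes the left side of (7.12). This limit is stationary.

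It also satisfies (1.1). To see this, test both relations against bounded nonnegative functions of finitely many past values. The fourth moment bound gives uniform integrability, and it allows $f_\zeta$ and $\|\cdot\|$ to be approximated by their truncations to finitely many lags.

The invariant $\sigma$-field is contained in the past up to null sets. Hence almost every ergodic component satisfies (1.1), and contraction bounds its mean by $(\bar c+\sigma)/(1-\gamma_1)$. These components belong to $\mathcal{OD}(\rho,L)$. The left side of (7.12) is an average of their rejection probabilities, so it is at most $\alpha+o(1)$. $\blacksquare$

#### 7.2.5 Proof of Corollary 3.4

The proof of Theorem 3.3 uses only A and the first inequality of B. Both remain true when $\rho$ is increased, and the entropies do not depend on $\rho$. Choose $\rho$ so close to $1$ that
$$\kappa\le\log(1/\rho)/H_\infty<\varepsilon.$$
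For large $n$ we have $2\sigma\le\eta(K+1)^{-\gamma}$. By (7.7) and the moment bounds above, the null processes constructed belong to the class of the corollary. $\blacksquare$

### 7.3 Results of the sequential detection

#### 7.3.1 Proof of Theorem 4.1

We have $\Omega_m\subset\Omega_k$ for $k>m$. By (7.3) and Markov's inequality,
$$\mathbb P(\tau(m)<\infty)\le\mathbb P(\Omega_m^c)+\sum_{k>m}\frac{\alpha m}{k(k+1)}\le L\chi_m+\alpha.\qquad\blacksquare$$

#### 7.3.2 Proof of Theorem 4.2

(i) Let $k=k^*+\lfloor d\rfloor$, and choose $j\ge2$ with $\ell=\lfloor k2^{-j}\rfloor\in[d/3,d]$. Then $2\ell\le k^*\le k-\ell$. For large $m$,
$$\Delta\ge(3\ell)^{-\kappa/(1+\kappa\varepsilon)}\ge\ell^{-\kappa+\varepsilon'},$$
where $\varepsilon'>0$ depends only on $\kappa$ and $\varepsilon$.

Let $c$ be the constant of Lemma 7.5(i) for $\varepsilon'$, and take $C=\max(3,2/c)$. Then $\ell\ge\log^2k$ and $\ell^c/\log k\to\infty$. With probability tending to one,
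$$\log\widehat C_k\ge\ell^c-2\log j\ge\log\frac{k(k+1)}{\alpha m}.$$

(ii) Stopping by time $n=\lfloor Tm\rfloor$ is a test based on $Y_1,\dots,Y_n$. Apply Theorem 3.3(i). $\blacksquare$
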